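\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\A{\mathcal{A}}
\def\E{\mathcal{E}}
\def\K{\mathcal{K}}
\def\T{\mathcal{T}}
\def\Cen{\mathcal{Z}}
\def\one{\mathbf{1}}

\title{Learning Mixtures of Markov Chains\\ up to the Identifiability Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
User trails from a heterogeneous population are naturally modeled by a mixture of $L$ Markov chains on $n$ states. Gupta, Kumar and Vassilvitskii reconstruct such a mixture from its trails of length three (3-trails), and Spaeh and Tsourakakis extend their method to disconnected chains. Both rely on a rank condition that, for connected chains, cannot hold unless $L\le n/2$.

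We determine the true limit. For every $n\ge3$, almost every mixture is determined by its 3-trail distribution if and only if $L\le n-1$. We also give a reconstruction algorithm with two guarantees. First, it recovers every mixture covered by the theorem of Spaeh and Tsourakakis, while dropping their companion-connectivity condition and weakening their condition on starting probabilities to one that is necessary for positive mixtures. Second, combined with lattice reduction it also does without the rank condition: from the exact 3-trail distribution it recovers, in polynomial time, all but an exponentially small fraction of the mixtures with $L\le n-1$ chains and weights of sufficiently large polynomial bit length.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Markov chains are a standard model for the way people move between web pages, songs or places. One chain seldom fits a whole population. It is more realistic to allow several chains and to assume that each observed trail comes from one of them, without a label saying which.

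A \emph{mixture} consists of stochastic matrices $M^1,\dots,M^L\in\R^{n\times n}$ and non-negative starting vectors $s^1,\dots,s^L\in\R^n$ with $\sum_{\ell,i}s^\ell_i=1$. Its \emph{3-trail distribution} is
\[
 p(i,j,k)=\sum_{\ell=1}^L s^\ell_i M^\ell_{ij}M^\ell_{jk}.
\]
The mixture is \emph{identifiable} if every mixture of $L$ chains with the same $p$ differs from it only in the order of the chains. It is \emph{positive} if all $s^\ell_i$ and $M^\ell_{ij}$ are positive.

Gupta, Kumar and Vassilvitskii~\cite{GKV} gave a spectral algorithm that recovers a mixture from $p$ when a certain shuffle matrix has the smallest possible co-kernel. Spaeh and Tsourakakis~\cite{ST} related this co-kernel to the connected components of the chains, and thereby handled disconnected chains. To our knowledge, theirs is still the most general guarantee for 3-trails. It is the one used for continuous-time mixtures in~\cite{ST24}. Other work assumes different data, such as trails longer than the mixing time~\cite{KTT,LJPY} or hitting times~\cite{SST}.

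These results leave two gaps. The first concerns the number of chains. For positive mixtures, the conditions of~\cite{GKV,ST} force $L\le n/2$, whereas comparing $Ln^2$ parameters with $n^3$ probabilities only rules out $L>n$. The second concerns structure. The theorem in~\cite{ST} requires every state to share all of its components with some other state, and it excludes even a random walk on a bipartite graph. Our contributions are as follows.

\begin{itemize}
\item We find the exact threshold (Theorem~\ref{thm:threshold}). Let $n\ge3$. For $L\le n-1$, almost every mixture is identifiable. For $L=n$, an open set of mixtures is not. For $L>n$, almost none is.
\item We strengthen the main theorem of~\cite{ST} (Theorem~\ref{thm:linear}). Of its three conditions, we remove one and replace a second by a weaker condition, which is necessary for positive mixtures.
\item For exact rational input we remove the third condition as well (Theorem~\ref{thm:lattice}). This gives polynomial-time recovery of typical mixtures up to $L=n-1$, and also covers sparse and disconnected chains.
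\end{itemize}

Like the recovery theorems of~\cite{GKV,ST}, our algorithmic guarantees assume that $p$ is known exactly. Theorem~\ref{thm:lattice} uses this in an essential way and does not tolerate sampling noise. From samples, we obtain an estimator that converges at the parametric rate for $L\le n-1$ (Corollary~\ref{cor:samples}), but we do not show that it can be computed efficiently.

\paragraph{Outline} Section~\ref{sec:prelim} reviews the earlier method and sets up our definitions. Section~\ref{sec:method} gives the algorithm and its two guarantees. Section~\ref{sec:threshold} proves the threshold, and Section~\ref{sec:concl} lists open problems.

\section{Theoretical preliminaries}
\label{sec:prelim}

\paragraph{Notation} We write $X^\dagger$ for the pseudoinverse of a matrix $X$, $\|X\|$ for its Frobenius norm, and $M_i$ for the $i$-th row of a transition matrix $M$. The standard basis vectors are $e_i$. A $+$ in place of an index denotes summation over that index. Table~\ref{tab:sym} lists the main objects.

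\begin{table}[ht]
\centering\small
\caption{Symbols}
\label{tab:sym}
\begin{tabular}{lll}
\toprule
Symbol & Size & Definition\\
\midrule
$W^\ell$ & $n\times n$ & Weights of chain $\ell$: $W^\ell_{ij}=s^\ell_iM^\ell_{ij}$\\
$W$ & $n\times n$ & $W=\sum_\ell W^\ell$, which is observable as $W_{ij}=p(i,j,+)$\\
$w_{ij}$ & $L$ & $w_{ij}=(W^1_{ij},\dots,W^L_{ij})^\top$\\
$O_j$ & $n\times n$ & $O_j(i,k)=p(i,j,k)$\\
$P_j,\ Q_j$ & $L\times n$ & $P_j(\ell,i)=W^\ell_{ij}$ and $Q_j(\ell,k)=W^\ell_{jk}$\\
$S_j$ & $L\times L$ & $S_j=\mathrm{diag}(s^1_j,\dots,s^L_j)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The shuffle matrix method~\cite{GKV,ST}}

Both papers assume positive starting probabilities and begin with the factorization
\begin{equation}\label{eq:factor}
 O_j=P_j^\top S_j^{-1}Q_j .
\end{equation}
Their \emph{shuffle matrix} $\A$ has size $2Ln\times n^2$. We only need its co-kernel, which consists of the tuples of vectors $y_1,\dots,y_n,z_1,\dots,z_n\in\R^L$ with
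\begin{equation}\label{eq:coker}
 y_j^\top w_{ij}=z_i^\top w_{ij}\qquad\text{for all }i,j\in[n].
\end{equation}

\paragraph{Components} Following~\cite{ST}, let $G^\ell$ be the bipartite graph on $V^\pm=\{j^+,j^-:j\in[n]\}$ in which $i^+$ and $j^-$ are adjacent when $M^\ell_{ij}>0$. A \emph{component} is a connected component of some $G^\ell$, tagged with its chain $\ell$. Let $r$ be the total number of components. We attach the coordinate $y^\ell_j$ to the vertex $j^-$ of $G^\ell$, and $z^\ell_i$ to $i^+$. The indicator vector of each component then solves~\eqref{eq:coker}. Theorem~1 of~\cite{ST} reconstructs a mixture under three conditions.
\begin{itemize}
\item[(C1)] The co-kernel of $\A$ is spanned by the $r$ indicator vectors.
\item[(C2)] The mixture is \emph{companion-connected}: for each $j$ there is an $i\ne j$ such that $j^+$, $j^-$ and $i^-$ lie in one component of $G^\ell$, for every $\ell$.
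\item[(C3)] For all $i\neq j$, the $L$ ratios $s^\ell_i/s^\ell_j$ are distinct.
\end{itemize}

\paragraph{Restrictions} The co-kernel has dimension at least $2Ln-n^2$. If every $G^\ell$ is connected, (C1) therefore requires $L(2n-1)\le n^2$, which for $n\ge2$ means $L\le n/2$. Beyond this point,~\eqref{eq:coker} always has spurious solutions.

\subsection{New definitions and comparison to~\cite{ST}}

We call a mixture \emph{proper} if all starting probabilities are positive and every state has an incoming transition in every chain. The mixtures in~\cite{ST} are proper, as (C2) provides the incoming transitions. A proper mixture has \emph{full rank} if all $P_j$ and $Q_j$ have rank $L$.

\paragraph{Pieces} A \emph{piece} is a weakly connected component of the transition graph of one chain, together with its starting and transition probabilities. Each piece is a union of components. When the chains are weakly connected, the pieces are the chains themselves.

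The distribution $p$ depends only on the multiset of pieces. For example, if two chains are disconnected along the same cut, we may exchange their halves without changing $p$. This caveat also applies to~\cite{ST}, whose last step searches for some grouping of the pieces into $L$ chains. Accordingly, to \emph{reconstruct} a mixture means to output its pieces.

\paragraph{Resonance} For $v\in V^\pm$, let $\bar v$ be the other copy of the same state, and let $[v]_\ell$ be the component of $G^\ell$ containing $v$. Two chains $\ell\ne m$ \emph{resonate} if there are functions $f,g\colon V^\pm\to\R$, not both zero, with the following properties.
\begin{itemize}
\item[(R1)] $f$ is constant on the components of $G^m$, and $f(v)\ne0$ implies $[v]_m\subseteq[v]_\ell$ as vertex sets. The same holds for $g$ with $\ell$ and $m$ exchanged.
\item[(R2)] $s^m_jf(v)=s^\ell_j\,g(\bar v)$ for all $j\in[n]$ and $v\in\{j^+,j^-\}$.
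\end{itemize}
In a positive mixture this simply says that $s^\ell$ and $s^m$ are proportional.

\paragraph{What is new} We separate two tasks: finding the linear span of the components, and splitting that span into pieces. The second task turns out to need neither (C1) nor (C2). For the first, (C1) is only one of three available routes. The others are arithmetic (Section~\ref{sec:lattice}) and geometric (Section~\ref{sec:below}), and both reach $L=n-1$.

The general tools come from elsewhere. Splitting bilinear forms by their self-adjoint operators is a known technique~\cite{Wil,FHH}. Exact recovery by lattice reduction goes back to work on subset sums~\cite{LO,Fri,NS}, and has been applied to clustering and related problems~\cite{ZSWB,DK}. Our geometric argument follows the tangential contact method of Chiantini, Ottaviani and Vannieuwenhoven~\cite{CO,COV}, which was developed for tensors.

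\section{Proposed method}
\label{sec:method}

For a component $q$ of chain $\ell$, let $W_q$ be the matrix $W^\ell$ with all entries outside the edges of $q$ set to zero. We compare the two spaces
\begin{align*}
 \E&=\mathrm{span}\{W_q: q\text{ a component}\},\\
 \K&=\{X\in\R^{n\times n}: Xe_j\in\mathrm{colspace}(O_j)\text{ and }e_j^\top X\in\mathrm{rowspace}(O_j)\text{ for all }j\}.
\end{align*}
The space $\K$ can be computed from $p$. We will see that $\E\subseteq\K$ for mixtures of full rank, with equality under (C1), and that knowing $\E$ is essentially enough. This yields our first guarantee.

\begin{theorem}\label{thm:linear}
If a proper mixture satisfies \textup{(C1)} and no two of its chains resonate, then it can be reconstructed from $p$ with $\mathrm{poly}(n)$ arithmetic operations and eigendecompositions.
\end{theorem}

By Lemma~\ref{lem:res} below, (C2) and (C3) exclude resonance, so Theorem~\ref{thm:linear} contains the theorem of~\cite{ST}. The containment is strict. For instance, let chain $\ell$ move from $i$ to $i+\ell \bmod n$, for $2\le L<n$ and uniform starting probabilities. Then (C2) and (C3) both fail. However, (C1) holds because no transition is shared, and there is no resonance because the components are distinct single edges.

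To remove (C1), we replace it by a condition on supports. We call sets $E^1,\dots,E^L\subseteq[n]^2$ \emph{expanding} if, for each state $j$ and each non-empty $I\subseteq[L]$, the state $j$ has more than $|I|$ in-neighbors and more than $|I|$ out-neighbors in $\bigcup_{\ell\in I}E^\ell$. Complete supports are expanding exactly when $L\le n-1$. The supports are also expanding if each chain is cut, in its own way, into complete blocks of more than $L$ states.

\begin{theorem}\label{thm:lattice}
There is an absolute constant $C$ for which the following holds. Fix expanding supports and an integer $b\ge Cn^5$. Draw $A^\ell_{ij}$ independently and uniformly from $\{1,\dots,2^b\}$ for $(i,j)\in E^\ell$, set the other entries to zero, and consider the mixture with weights $W^\ell=A^\ell/\sum_{m}A^m_{++}$. Given only $b$ and $p$, a deterministic algorithm reconstructs the mixture in $\mathrm{poly}(n,b)$ bit operations, with probability at least $1-2^{-b/(40n^2)}$ over the weights.
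\end{theorem}

Both theorems use Algorithm~\ref{alg:main}. The proof has four steps.
\begin{enumerate}
\item \emph{Bilinear Forms}: We identify $\K$ with the co-kernel of $\A$, and obtain from $p$ a family of bilinear forms $B_j$ on $\K$.
\item \emph{Splitting into Pieces}: Without resonance, the operators on $\E$ that are self-adjoint for all $B_j$ are exactly the combinations of the projections onto the pieces.
\item \emph{Excluding Resonance}: Resonance forces an algebraic relation among the starting probabilities.
\item \emph{Lattice Reduction}: For random integer weights, all short integer matrices in $\K$ lie in $\E$, even when $\K$ is much larger than $\E$.
\end{enumerate}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Reconstruction}\label{alg:main}
\KwData{3-trail distribution $p$ (and $b$, for Theorem~\ref{thm:lattice})}
\KwResult{The pieces of the mixture}
Compute $W$ and a basis of $\K$\;
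For Theorem~\ref{thm:linear}: $\E\gets\K$\;
For Theorem~\ref{thm:lattice}: compute an LLL-reduced basis of $\K\cap\Z^{n\times n}$, and let $\E$ be the span of its elements of norm at most $2^{n^2+b}$\;
Solve the linear system~\eqref{eq:center} for $\Cen$\;
Decompose $\E=\bigoplus_c\E_c$ into the common eigenspaces of $\Cen$, and write $W=\sum_cW_c$ with $W_c\in\E_c$\;
For each $c$, output $s_i=W_c(i,+)$ and $M_{ij}=W_c(i,j)/s_i$ on the states with $s_i>0$\;
\end{algorithm}

\subsection{Bilinear Forms}

Assume that the mixture has full rank. By~\eqref{eq:factor}, the column space of $O_j$ is spanned by the rows of $P_j$, and its row space by the rows of $Q_j$. Hence $X\in\K$ if and only if there are $y_j,z_i\in\R^L$ with
\begin{equation}\label{eq:coords}
 X_{ij}=y_j^\top w_{ij}=z_i^\top w_{ij}\qquad\text{for all }i,j.
\end{equation}
These vectors $y_j(X)$ and $z_i(X)$ are unique. So $\K$ is isomorphic to the co-kernel of $\A$, and $W_q$ corresponds to the indicator vector of $q$. In particular, the $W_q$ are linearly independent, $\E\subseteq\K$, and (C1) says that $\E=\K$.

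For $X,X'\in\K$ we define
\[
 B_j(X,X')=(e_j^\top X')\,O_j^\dagger\,(Xe_j).
\]
Full rank gives $O_j^\dagger=Q_j^\dagger S_j(P_j^\top)^\dagger$, and therefore $B_j(X,X')=z_j(X')^\top S_j\,y_j(X)$. On $\E$ this reads
\begin{equation}\label{eq:form}
 B_j\Big(\sum_qx_qW_q,\ \sum_qx'_qW_q\Big)=\sum_{\ell=1}^Ls^\ell_j\;x_{[j^-]_\ell}\;x'_{[j^+]_\ell}.
\end{equation}

\subsection{Splitting into Pieces}

Given $\E$, we can compute the linear space
\begin{equation}\label{eq:center}
 \Cen=\{Y\in\mathrm{End}(\E): B_j(YX,X')=B_j(X,YX')\text{ for all }j\in[n]\text{ and }X,X'\in\E\}.
\end{equation}
For a piece $c$, let $\Pi_c\in\mathrm{End}(\E)$ fix $W_q$ for the components $q$ of $c$ and annihilate all other $W_q$.

\begin{lemma}\label{lem:split}
If the mixture has full rank and no two chains resonate, then $\Cen$ is spanned by the projections $\Pi_c$. Consequently, $p$ and $\E$ determine the pieces, and lines 4--6 of Algorithm~\ref{alg:main} compute them.
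\end{lemma}

\begin{proof}
The components $[j^-]_\ell$ and $[j^+]_\ell$ belong to the same piece, so $\Pi_c\in\Cen$ by~\eqref{eq:form}.

Conversely, let $Y\in\Cen$ and write $YW_q=\sum_{q'}Y(q',q)W_{q'}$. Fix a component $q$ of chain $\ell$, any chain $m$, and a state $j$. We apply~\eqref{eq:center} to the pairs $(W_q,W_{[j^+]_m})$ and $(W_{[j^-]_m},W_q)$. By~\eqref{eq:form} we obtain, for $v=j^-$ and $v=j^+$ respectively,
\begin{equation}\label{eq:entries}
 s^m_j\,Y([v]_m,q)=
 \begin{cases}
 s^\ell_j\,Y([\bar v]_\ell,[\bar v]_m)&\text{if }v\in q,\\
 0&\text{otherwise.}
 \end{cases}
\end{equation}
The second case shows that $Y(q',q)\ne0$ implies $q'\subseteq q$ as vertex sets. In particular, $Y(q',q)=0$ for distinct components of one chain.

For $\ell\ne m$, the functions $f(v)=Y([v]_m,[v]_\ell)$ and $g(v)=Y([v]_\ell,[v]_m)$ satisfy (R1) by this inclusion, and (R2) by~\eqref{eq:entries}. So they vanish, and $Y$ is diagonal. Finally,~\eqref{eq:entries} with $m=\ell$ shows that the diagonal entries at $[j^+]_\ell$ and $[j^-]_\ell$ agree. The diagonal is thus constant on each piece, which proves the first claim.

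It follows that the common eigenspaces of $\Cen$ are the images of the $\Pi_c$. As $W=\sum_qW_q$, the matrix $\Pi_cW$ is the weight matrix of the piece $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Suppose that $y^\top P_j=0$. Setting $y_j=y$ and all other vectors to zero solves~\eqref{eq:coker}. By (C1), this solution is constant on components. In a proper mixture, $j^-$ has a neighbor in each $G^\ell$, and so $y=0$. The same argument applies to $Q_j$. Hence the mixture has full rank, $\E=\K$, and Lemma~\ref{lem:split} applies. The running time is bounded in Section~\ref{sec:time}.
\end{proof}

\subsection{Excluding Resonance}

\begin{lemma}\label{lem:res}
Consider two chains $\ell\neq m$ of a proper mixture, and let $\rho_j=s^m_j/s^\ell_j$.
\begin{itemize}
\item[(a)] Suppose that $j^+$ and $j^-$ are connected in both $G^\ell$ and $G^m$, for all $j$. Then the chains resonate if and only if they have pieces with the same set of states and proportional starting vectors. This is impossible under \textup{(C2)} and \textup{(C3)}.
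\item[(b)] If the mixture has full rank and the chains resonate, then $\prod_j\rho_j^{k_j}=1$ for some non-zero $k\in\{-2,\dots,2\}^n$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Here components and pieces coincide. If $f(v)\ne0$, then $g(v)=g(\bar v)\ne0$. So $[v]_\ell$ and $[v]_m$ have the same vertices, and $\rho=g/f$ is constant on them. Conversely, given two such pieces, let $f$ be the indicator of their common vertex set and let $g=\rho f$. Under (C2), every piece has at least two states, and under (C3), the $\rho_j$ are distinct.

(b) Let $F$ be the support of $f$, and let $J$ be the set of states with a copy in $F$. By (R2), $F$ is non-empty and $g$ has support $\{\bar v:v\in F\}$. Form a multigraph whose nodes are the components of $G^m$ on which $f\ne0$ and the components of $G^\ell$ on which $g\ne0$. For each $v\in F$, add an edge from $[v]_m$ to $[\bar v]_\ell$, labeled by the state $j$ of $v$. Along this edge, $g(\bar v)=\rho_jf(v)$. Each undirected cycle therefore gives $\prod_j\rho_j^{k_j}=1$, where $k_j\in\{-2,\dots,2\}$ is the signed number of its edges with label $j$.

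Suppose that all cycles give $k=0$. Then every vector in $\R^J$, viewed as a function on the edges, is a difference of node potentials. Thus the number $\nu$ of nodes satisfies $\nu-1\ge|J|$. On the other hand,
\[
 \nu=\sum_{v\in F}\left(\frac1{|[v]_m|}+\frac1{|[\bar v]_\ell|}\right).
\]
Components have at least two vertices, so a state with one copy in $F$ contributes at most $1$ to this sum. If both copies of a state lie in $F$, then $f$ and $g$ are non-zero at each copy $v$, so $[v]_m$ and $[v]_\ell$ have the same vertices. Such a shared component has at least two vertices on each side, since otherwise rows $\ell$ and $m$ of some $P_i$ or $Q_i$ would be proportional. This state thus contributes at most $4\cdot\frac14$. Hence $\nu\le|J|$, a contradiction.
\end{proof}

By (b), resonance in a mixture of full rank confines the starting vectors to a fixed set of measure zero, whatever the supports are.

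For positive mixtures, the absence of resonance is also necessary for identifiability. Indeed, let $s^1=\alpha s$ and $s^2=(1-\alpha)s$. Put $\bar M=\alpha M^1+(1-\alpha)M^2$ and $\Delta=\sqrt{\alpha(1-\alpha)}\,(M^1-M^2)$. The two chains contribute $s_i(\bar M_{ij}\bar M_{jk}+\Delta_{ij}\Delta_{jk})$ to $p(i,j,k)$. Perturbing $\alpha$ while keeping $s$, $\bar M$ and $\Delta$ fixed gives other positive mixtures with the same $p$.

\subsection{Lattice Reduction}
\label{sec:lattice}

We turn to Theorem~\ref{thm:lattice}. Put $N=2^b$ and $T=N^{1/(10n^2)}$, so that $2\le T\le\sqrt N$. Scaling all weights changes neither $\E$ nor $\K$. In this subsection we therefore form $P_j$, $Q_j$, $w_{ij}$ and $W_q$ from the integer matrices $A^\ell$.

\begin{lemma}\label{lem:gap}
With probability at least $1-2^{-b/(30n^2)}$, the mixture has full rank and every $X\in\K\cap\Z^{n\times n}$ with $\|X\|\le2^{n^2}N$ lies in $\E$.
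\end{lemma}

The idea is that a short integer matrix in $\K$ has coordinates~\eqref{eq:coords} with small numerators and denominators, while a random $w_{ij}$ satisfies no small integer relation. We need two lemmas to bound the denominators. They are quantitative instances of the principle that coprime polynomials rarely take values with a large common divisor (cf.~\cite{Poo}).

\begin{lemma}\label{lem:gcd}
Let $D\ne0$, $\alpha$ and $\beta$ be integers, where $D$ has at most $\omega$ distinct prime factors. For $x$ uniform in $[N]$, let $d=\gcd(D,\alpha x+\beta)$ and $\kappa(x)=d/\gcd(d,\alpha)$. Then $\Pr[\kappa(x)>T^2]\le4T^{-1/2}e^{4\sqrt\omega}$.
\end{lemma}

\begin{proof}
If $\alpha=0$ then $\kappa=1$, so assume $\alpha\ne0$. If a prime power $\pi^a>1$ divides $\kappa(x)$, then $\pi^{a+v_\pi(\alpha)}$ divides $\alpha x+\beta$, where $v_\pi$ is the $\pi$-adic valuation. This determines $x$ modulo $\pi^a$. So $k\mid\kappa(x)$ confines $x$ to one residue class modulo $k$, and has probability at most $1/k+1/N$.

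Note that $\kappa(x)$ divides $D$. If $\kappa(x)>T^2$, then it has a prime factor above $T$ or a divisor in $(T,T^2]$, as one sees by multiplying its prime factors one at a time. The first event has probability at most $2\omega/T$. The second has probability at most
\[
 \sum_{k\mid D,\ k>T}\frac2k\le\frac2{\sqrt T}\prod_{\pi\mid D}\frac1{1-\pi^{-1/2}}
 \le\frac2{\sqrt T}\exp\Big(2\sum_{\pi\mid D}\pi^{-1/2}\Big)\le\frac{2e^{4\sqrt\omega}}{\sqrt T}.
\]
We add the two bounds and use $\omega\le e^{4\sqrt\omega}$.
\end{proof}

\begin{lemma}\label{lem:minors}
Let $P$ be one of the matrices $P_j$ or $Q_j$. Except with probability $7n^2T^{-1/2}e^{4\sqrt{2nb}}$, some $L\times L$ minor of $P$ has absolute value at least $(N/T)^L$, and the greatest common divisor $\gamma(P)$ of all $L\times L$ minors is at most $T^{2L}$.
\end{lemma}

\begin{proof}
By expansion and Hall's theorem, the support of $P$ contains a matching that covers all rows, even after any one column is deleted. In particular $L<n$.

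Fix such a matching $t\mapsto c_t$. Let $h_t$ be the minor on rows $1,\dots,t$ and columns $c_1,\dots,c_t$, and let $h_0=1$. With $x_t=P(t,c_t)$ we have
\[
 h_t=h_{t-1}x_t+\beta_t,
\]
where neither $h_{t-1}$ nor $\beta_t$ involves $x_t$. Given the other entries, at most $2N/T+1$ values of $x_t$ make $|h_t|<|h_{t-1}|N/T$. Hence $|h_L|\ge(N/T)^L$, except with probability $3L/T$.

For each $t$, let $D_t$ be the $L\times L$ minor belonging to a fixed matching that avoids column $c_t$. By the same argument, $D_t\ne0$ except with probability $3L/T$. As $|D_t|\le L!\,N^L$, it then has at most $2nb$ prime factors. Let $d_t=\gcd(D_t,h_t)$. Since $D_t$ does not involve $x_t$, we may condition on all other entries and apply Lemma~\ref{lem:gcd}. If $D_t\neq0$, then except with probability $4T^{-1/2}e^{4\sqrt{2nb}}$,
\[
 d_t/\gcd(d_t,h_{t-1})\le T^2 .
\]

The failure probabilities add up to at most the stated bound, so assume that none of these failures occurs. Let $\gamma_t=\gcd(\gamma(P),h_L,\dots,h_t)$. Then $\gamma_L=\gamma(P)$, $\gamma_0=1$ and $\gamma_t\mid d_t$. Comparing valuations, the integer $\gamma_t/\gamma_{t-1}=\gamma_t/\gcd(\gamma_t,h_{t-1})$ divides $d_t/\gcd(d_t,h_{t-1})$. Multiplying over $t$ gives $\gamma(P)\le T^{2L}$.
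\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Let $H=2\,L!\,2^{n^2}T^{5L}$. We assume the conclusion of Lemma~\ref{lem:minors} for all $2n$ matrices, which gives full rank. We also assume the following for all $i,j$.
\begin{itemize}
\item[($*$)] If $u\in\Z^L$, $\|u\|_\infty\le H$ and $u^\top w_{ij}=0$, then $u^\ell=0$ for all $\ell$ with $(i,j)\in E^\ell$.
\end{itemize}
A fixed $u$ violates ($*$) with probability at most $1/N$, and there are at most $(2H+1)^L\le2^{O(n^3)}\sqrt N$ choices of $u$. So our assumptions fail with probability at most
\[
 14n^3\,2^{-b/(20n^2)}e^{4\sqrt{2nb}}+2^{O(n^3)-b/2}.
\]
Since $\sqrt{nb}\le b/(\sqrt C\,n^2)$, this is at most $2^{-b/(30n^2)}$ when $C$ is large enough.

Now let $X\in\K$ be integral with $\|X\|\le2^{n^2}N$, and let $y_j,z_i$ be its coordinates~\eqref{eq:coords}. The vector $P_j^\top y_j=Xe_j$ is integral. By Cramer's rule, multiplying $y_j$ by any $L\times L$ minor of $P_j$ gives an integer vector, and hence $\gamma(P_j)\,y_j\in\Z^L$. Cramer's rule for the large minor gives
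\[
 \|y_j\|_\infty\le\frac{L!\cdot2^{n^2}N\cdot N^{L-1}}{(N/T)^L}=L!\,2^{n^2}T^L .
\]
The same statements hold for $z_i$ and $Q_i$. So $u=\gamma(P_j)\gamma(Q_i)(y_j-z_i)$ is an integer vector with $\|u\|_\infty\le H$, and $u^\top w_{ij}=0$ by~\eqref{eq:coords}. By ($*$), we have $y^\ell_j=z^\ell_i$ along every edge of every $G^\ell$. The coordinates of $X$ are thus constant on components, which means that $X\in\E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lattice}]
We use the guarantee of Lenstra, Lenstra and Lov\'asz~\cite[Propositions 1.12 and 1.26]{LLL}. For an integer lattice of rank $d$, a reduced basis can be found in polynomial time. If the lattice contains $r$ linearly independent vectors of norm at most $R$, then the first $r$ vectors of this basis have norm at most $2^{(d-1)/2}R$.

Our lattice has rank at most $n^2$, and it contains the $r$ matrices $W_q$, each of norm at most $nN$. So at least $r$ basis vectors have norm at most $2^{n^2}N$. In the event of Lemma~\ref{lem:gap}, all such vectors lie in the $r$-dimensional space $\E$. Line~3 therefore finds $\E$.

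Next, fix $\ell\ne m$ and $k\ne0$ as in Lemma~\ref{lem:res}(b), and choose $j$ with $k_j\neq0$. The product $\prod_i(A^m_{i+}/A^\ell_{i+})^{k_i}$ is strictly monotone in each entry of row $j$ of $A^m$, so it equals $1$ with probability at most $1/N$. Hence a mixture of full rank with resonance occurs with probability at most $n^25^n/N$. Outside these events, Lemma~\ref{lem:split} completes the reconstruction. For large $C$, the total failure probability is at most $2^{-b/(40n^2)}$.
\end{proof}

\subsection{Running Time}
\label{sec:time}

We have $\dim\E\le n^2$, so~\eqref{eq:center} is a linear system of polynomial size. We find the common eigenspaces by splitting $\E$ successively along the elements of a basis of $\Cen$, of which there are at most $n^2$. The algorithm does not need $L$ or $r$ as input. They are $\mathrm{rank}(O_j)$ and $\dim\E$.

In Theorem~\ref{thm:lattice}, the entries of $p$ are rationals with $O(nb)$ bits. Gaussian elimination gives integer equations for $\K$, and the Hermite normal form gives a basis of their integer solutions in polynomial time~\cite{KB}. The elements of a rational basis of $\Cen$ have the rational eigenvectors $W_q$. Their eigenvalues are therefore rational and can be found exactly in polynomial time. Every space in the splitting is an intersection of at most $n^2$ of the resulting eigenspaces, so bit lengths stay polynomial.

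If some chain is disconnected and a grouping of the pieces into chains is wanted, one can append the assignment step of~\cite{ST}. We do not speed up that step.

\section{The number of chains}
\label{sec:threshold}

Theorem~\ref{thm:lattice} finds the true mixture because its weights are integers of bounded size, up to scaling. It does not exclude a second solution with arbitrary real parameters, and it says nothing about $L\ge n$. We now settle both points. The words ``almost every'' refer to Lebesgue measure on the parameters $(s^\ell,M^\ell)_{\ell}$.

\begin{theorem}\label{thm:threshold}
Let $n\ge3$.
\begin{itemize}
\item[(a)] If $L\le n-1$, then almost every mixture is identifiable.
\item[(b)] If $L=n$, then almost every mixture shares its 3-trail distribution with at most finitely many others, but there is a non-empty open set of positive mixtures that are not identifiable.
\item[(c)] If $L>n$, then almost every mixture shares its 3-trail distribution with infinitely many others.
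\end{itemize}
\end{theorem}

We work over $\C$ and drop the normalization of the starting vectors. This is harmless, as $p$ is linear in them and has the same total mass. A chain is now a point of the $n^2$-dimensional affine space $\Theta_1=\{(s,M)\in\C^n\times\C^{n\times n}:M\one=\one\}$. Its tangent vectors are the pairs $\delta=(\dot s,\dot M)$ with $\dot M\one=0$.

In contrast to Section~\ref{sec:method}, we slice $p$ by the \emph{first} state of the trail. For $\theta=(\theta_1,\dots,\theta_L)\in\Theta=\Theta_1^L$, define
\[
 \phi_i(M)=(M_{ij}M_{jk})_{j,k},\qquad
 \psi(s,M)=\big(s_i\,\phi_i(M)\big)_{i\in[n]},\qquad
 \Phi(\theta)=\sum_{\ell=1}^L\psi(\theta_\ell).
\]
Then $p=\Phi(\theta)$. Let $\T(\theta)$ be the image of the differential $D\Phi(\theta)$.

\subsection{Below the Threshold}
\label{sec:below}

We call $\theta$ \emph{rigid at $\ell$} if $D\Phi(\theta)$ is injective and the space
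\[
 \mathcal N_\ell(\theta)=\{\delta: D^2\psi(\theta_\ell)[\delta,\delta']\in\T(\theta)\text{ for all }\delta'\}
\]
has dimension at most one. This space always contains $(s^\ell,0)$, because $D^2\psi(\theta_\ell)[(s^\ell,0),(\dot s',\dot M')]=D\psi(\theta_\ell)[(0,\dot M')]$. Rigidity is our version of the Hessian criterion of~\cite{COV}.

Rigidity is a Zariski-open condition. Indeed, let $(\delta_a)_a$ be a basis of the tangent space of $\Theta_1$. Where $D\Phi$ is injective, $\mathcal N_\ell(\theta)$ is isomorphic to the solution space of the linear equations $D^2\psi(\theta_\ell)[\delta,\delta_a]=D\Phi(\theta)[\zeta_a]$ in the unknowns $\delta$ and $(\zeta_a)_a$, whose coefficients are polynomial in $\theta$.

We therefore need only one rigid point. The key is to let chain $\ell$ start only in state $\ell$, which decouples the slices. We call $M^1,\dots,M^L$ \emph{separated at $(i,h)$} if they have no zero entries, their $i$-th rows are linearly independent, and $M^\ell_{ii}\ne M^h_{ii}$ for all $\ell\ne h$. For $L\le n$, generic matrices are separated at all $(i,h)$.

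\begin{lemma}\label{lem:rigid}
Let $L\le n$ and $\theta^*=(e_\ell,M^\ell)_{\ell\in[L]}$, where the matrices are separated at $(i,i)$ for $i\le L$ and at $(i,1)$ for $i>L$. Then $D\Phi(\theta^*)$ is injective. If $L\le n-1$, then $\theta^*$ is rigid at $1$.
\end{lemma}

The proof rests on the following statement about a single slice.

\begin{lemma}\label{lem:slice}
If the matrices are separated at $(i,h)$, then the linear map
\[
 (\alpha,\dot M)\mapsto\sum_{\ell=1}^L\alpha_\ell\,\phi_i(M^\ell)+D\phi_i(M^h)[\dot M]
\]
is injective on the pairs with $\alpha\in\C^L$ and $\dot M\one=0$.
\end{lemma}

\begin{proof}
Define a linear map $\eta_{i,h}\colon\C^{n\times n}\to\C^n$ by
\[
 \eta_{i,h}(X)_k=\frac{X_{ik}-X_{i+}M^h_{ik}}{M^h_{ii}}-\big(X_{k+}-X_{++}M^h_{ik}\big).
\]
For $X=\phi_i(M)$ we have $X_{k+}=M_{ik}$ and $X_{++}=1$. Hence
\begin{equation}\label{eq:eta}
 \eta_{i,h}(\phi_i(M))=\frac{M_{ii}-M^h_{ii}}{M^h_{ii}}\,\big(M_i-M^h_i\big).
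\end{equation}
This vanishes to second order at $M=M^h$, so $\eta_{i,h}$ annihilates $\phi_i(M^h)$ and the image of $D\phi_i(M^h)$. By separation, its values at the $\phi_i(M^\ell)$ with $\ell\ne h$ are linearly independent.

Let $(\alpha,\dot M)$ be in the kernel. Applying $\eta_{i,h}$ gives $\alpha_\ell=0$ for $\ell\ne h$. Summing all entries then gives $\alpha_h=0$. What remains is $\dot M_{ij}M^h_{jk}+M^h_{ij}\dot M_{jk}=0$ for all $j,k$. Summing over $k$ gives $\dot M_{ij}=0$, and then $\dot M_{jk}=0$ follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
Slice $i$ of $D\Phi(\theta^*)[(\dot s^\ell,\dot M^\ell)_\ell]$ is
\[
 \sum_\ell\dot s^\ell_i\,\phi_i(M^\ell)+D\phi_i(M^i)[\dot M^i],
\]
where the last term is absent for $i>L$. Different slices involve disjoint sets of variables. So $D\Phi(\theta^*)$ is injective by Lemma~\ref{lem:slice}, and $\T(\theta^*)=\bigoplus_i\T_i$, where $\T_i$ is the set of values of the displayed expression.

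Let $L\le n-1$ and $(\dot s,\dot M)\in\mathcal N_1(\theta^*)$. For $i\ne1$ we have $s^1_i=0$, so slice $i$ of the defining condition is
\begin{equation}\label{eq:hess}
 \dot s_i\,D\phi_i(M^1)[\dot M']+\dot s'_i\,D\phi_i(M^1)[\dot M]\in\T_i\qquad\text{for all }(\dot s',\dot M').
\end{equation}
Take $i=n$, $\dot s'=e_n$ and $\dot M'=0$. Since $n>L$, the space $\T_n$ is spanned by the $\phi_n(M^\ell)$, and Lemma~\ref{lem:slice} gives $\dot M=0$.

Suppose that $\dot s_i\ne0$ for some $i\ne1$. By~\eqref{eq:hess}, the image of $D\phi_i(M^1)$ lies in $\T_i$. For $i>L$ this contradicts Lemma~\ref{lem:slice}. For $2\le i\le L$, the space $\eta_{i,i}(\T_i)$ has dimension $L-1$. But differentiating~\eqref{eq:eta} gives
\[
 \eta_{i,i}\big(D\phi_i(M^1)[\dot M']\big)=\big(\dot M'_{ii}\,x+x_i\,\dot M'_i\big)/M^i_{ii},\qquad x=M^1_i-M^i_i .
\]
Here $x_i\ne0$. If the right side vanishes, its $i$-th coordinate gives $\dot M'_{ii}=0$, and then $\dot M'_i=0$. These vectors therefore fill a space of dimension $n-1>L-1$, a contradiction. Hence $\mathcal N_1(\theta^*)$ is spanned by $(e_1,0)$.
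\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(a)]
Let $U\subseteq\Theta$ be the set of points that are rigid at every $\ell$, have no zero coordinate, have all $P_j$ and $Q_j$ of rank $L$, and have no two proportional starting vectors. By Lemma~\ref{lem:rigid} and symmetry among the chains, $U$ is a finite intersection of non-empty Zariski-open sets, and so it is non-empty and Zariski-open.

The Zariski closure $V$ of $\Phi(\Theta)$ is thus irreducible of dimension $Ln^2$. Its singular locus and the closure of $\Phi(\Theta\setminus U)$ have smaller dimension. Their preimage is a proper algebraic subset of $\Theta$, whose real points have measure zero. Let $\theta$ be a mixture outside this preimage, and let $\theta'$ be any mixture with $\Phi(\theta')=\Phi(\theta)=p$. Then both lie in $U$, and $V$ is smooth at $p$. Hence $\Phi$ maps a neighborhood of either point biholomorphically onto a neighborhood of $p$ in $V$.

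For $\lambda\in\C^L$ near $\one$, let $\theta(\lambda)=(\lambda_\ell s^\ell,M^\ell)_\ell$. Let $\theta'(\lambda)$ be the point near $\theta'$ with the same image under $\Phi$. Rescaling a starting vector does not change the image of $D\psi$, so $\T(\theta(\lambda))=\T(\theta)$. Both $\T(\theta(\lambda))$ and $\T(\theta'(\lambda))$ are the tangent space of $V$ at the same point. So $\T(\theta'(\lambda))$ does not depend on $\lambda$ either, and
\[
 D\psi(\theta'_m(\lambda))[\delta']\in\T(\theta')\qquad\text{for all }m,\ \delta'\text{ and }\lambda .
\]
Differentiating in $\lambda_\ell$ at $\lambda=\one$ shows that $\partial\theta'_m/\partial\lambda_\ell\in\mathcal N_m(\theta')$. By rigidity, this derivative equals $c_{\ell m}\cdot(s'^{\,m},0)$ for a scalar $c_{\ell m}$. Now we differentiate $\Phi(\theta(\lambda))=\Phi(\theta'(\lambda))$ and obtain
\[
 \psi(\theta_\ell)=\sum_mc_{\ell m}\,\psi(\theta'_m).
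\]
Summing over the last state of the trail gives $W^\ell=\sum_mc_{\ell m}W'^{\,m}$.

Both mixtures are positive and have full rank, so their spaces $\E$ are the $L$-dimensional spans of their weight matrices. We have just shown that these spans agree. Neither mixture has resonance, by Lemma~\ref{lem:res}(a). By Lemma~\ref{lem:split}, they have the same chains.
\end{proof}

Unlike the lattice algorithm, this uniqueness is stable under noise.

\begin{corollary}\label{cor:samples}
Let $n\ge3$ and $L\le n-1$. Let $\hat p$ be the empirical distribution of $t$ independent 3-trails from a mixture $\theta$, and let $\hat\theta$ minimize $\|\Phi(\hat\theta)-\hat p\|$ over all mixtures of $L$ chains. For almost every $\theta$ there is a constant $C_\theta$ such that the expected Euclidean distance from $\hat\theta$ to the nearest relabeling of $\theta$ is at most $C_\theta/\sqrt t$.
\end{corollary}

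\begin{proof}
Take $\theta$ identifiable with $D\Phi(\theta)$ injective. The distance from any mixture $\theta'$ to the nearest relabeling of $\theta$ is at most a constant times $\|\Phi(\theta')-p\|$. Near the relabelings this follows from injectivity of the differential, and elsewhere from identifiability and compactness. Finally, $\|\Phi(\hat\theta)-p\|\le2\|\hat p-p\|$ and $\mathbb E\|\hat p-p\|^2\le1/t$.
\end{proof}

\subsection{At and Above the Threshold}

For $L=n$ there are as many parameters as probabilities, so counting does not decide the question. We construct the ambiguity within a symmetric family and then show that it survives perturbation.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(b)]
By Lemma~\ref{lem:rigid}, the polynomial $\det D\Phi$ is not identically zero. The image of its zero set lies in a proper subvariety of $\C^{n^3}$. For almost every $\theta$, the fiber through $\theta$ therefore consists of isolated points. Being algebraic, it is finite.

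\emph{A symmetric family.} Let $m=n-1\ge2$ and take four parameters $u,a,a',c$. Chain $\ell$ has starting weight $u$ at state $\ell$ and $v=(1-u)/m$ at each other state. From $\ell$, it stays with probability $a$ and moves to each other state with probability $(1-a)/m$. From $i\ne\ell$, it stays with probability $a'$, moves to $\ell$ with probability $c$, and moves to each remaining state with probability $d=(1-a'-c)/(m-1)$.

The tensor $p$ is invariant under permutations of the states, and $p(i,+,+)=1$. It is therefore determined by the following four numbers, where $i\ne j$:
\begin{align*}
 p(i,i,+)&=ua+(1-u)a',\\
 p(i,i,i)&=ua^2+(1-u)a'^2,\\
 m\,p(i,j,j)&=a'\big(1-p(i,i,+)\big)+(1-u)\,c\,(a-a'),\\
 p(i,j,i)&=(u+v)\,c\,(1-a)/m+(m-1)\,v\,d^2 .
\end{align*}

On this family, $\det D\Phi$ is a non-zero polynomial in $(u,a,a',c)$. To see this, take $u=1$, $a\ne a'$, $c\ne d$ and positive transition probabilities. The differences $M^\ell_i-M^i_i$ for $\ell\ne i$, restricted to the columns other than $i$, form the $m\times m$ matrix $(c-d)I+(d-\frac{1-a}m)\one\one^\top$. Its eigenvalues are $c-d$ and $a-a'$. As all rows $M^\ell_i$ sum to $1$, they are linearly independent. So the matrices are separated at $(i,i)$, and Lemma~\ref{lem:rigid} applies.

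\emph{Two solutions.} We change coordinates to $(x,\mu,\sigma,\tau)$ with $x>0$ by
\[
 u=\frac x{1+x},\qquad a=\mu+\frac\sigma{\sqrt x},\qquad a'=\mu-\sigma\sqrt x,\qquad c=(1-\mu)x+\tau\sqrt x .
\]
This is a diffeomorphism onto the region $0<u<1$. The first three numbers become $\mu$, $\mu^2+\sigma^2$ and $\mu(1-\mu)+\sigma\tau$. None of them depends on $x$. At $\sigma=\tau=0$, the fourth is
\[
 p(i,j,i)=\frac{(1-\mu)^2}{m^2}\,F(x),\qquad F(x)=\frac{x(mx+1)+\frac m{m-1}(1-x)^2}{1+x}.
\]
We have $F'(0)=1-\frac{3m}{m-1}<0$ and $F'(1)=\frac{3m+1}4>0$. Choosing a non-critical value slightly above the minimum of $F$ on $[0,1]$, we find $0<x_1<x_2<1$ with $F(x_1)=F(x_2)$ and $F'(x_1),F'(x_2)\ne0$.

The points $(x_1,\frac12,0,0)$ and $(x_2,\frac12,0,0)$ describe positive mixtures. The map $(x,\mu,\sigma,\tau)\mapsto(p(i,j,i),\mu,\sigma,\tau)$ is a local diffeomorphism at both, and takes the same value there. We thus obtain a diffeomorphism $\iota$ between small neighborhoods of the two points that preserves $p$ and changes $u$. The zero set of $\det D\Phi$ is nowhere dense in the family. So we can pick $\theta$ in the first neighborhood with $\sigma\ne0$ such that $D\Phi$ is invertible at both $\theta$ and $\iota(\theta)$.

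These two mixtures are not relabelings of each other. In both we have $a\ne a'$, so $\ell$ is the only state whose holding probability in chain $\ell$ differs from that of all other states. A relabeling would have to fix every chain, but the values of $u$ differ.

\emph{Perturbation.} By the inverse function theorem in the full real parameter space, $\Phi$ maps neighborhoods of $\theta$ and of $\iota(\theta)$ onto a common neighborhood of $p$. We may shrink them so that they consist of positive mixtures and no relabeling of one meets the other. After normalization, they give an open set of mixtures that are not identifiable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(c)]
Almost every mixture is positive and has a neighborhood on which the rank of $D\Phi$ is constant. This rank is at most $n^3<Ln^2$. By the constant rank theorem, the fiber through the mixture contains a manifold of positive dimension consisting of positive mixtures.
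\end{proof}

\section{Conclusion}
\label{sec:concl}

Trails of length three determine almost every mixture of up to $n-1$ Markov chains, about twice as many as the shuffle matrix method allows, and for $n\ge3$ no larger number has this property. Reconstruction does not need companions. For typical exact rational input it does not need the co-kernel condition either, and it takes polynomial time up to the threshold.

Two questions remain open. The first is whether a positive mixture with $n/2<L<n$ can be learned from polynomially many samples in polynomial time. Corollary~\ref{cor:samples} gives neither an efficient estimator nor a bound on $C_\theta$. The second is whether Theorem~\ref{thm:threshold}(a) extends from complete supports to all expanding supports.

\end{document}
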